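# ON THE CHANGEABLE METRICS FOR WHICH THE CONTINUOUS LINEARIZATION METHOD CONVERGES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jaćimović's continuous method for variational inequalities requires the changeable metric to be a Hessian. We find a second admissible family, the Killing metrics, which give a segment the same length at both of its ends. For uniformly positive Killing metrics on a bounded set in a Hilbert space, under the Slater condition, every constant step can be used. The velocity and the gap tend to zero for cocoercive operators, and the regularized method converges in norm for monotone Lipschitz operators. There is no third family of class $C^4$: if such a metric is not a scalar-function multiple of a Hessian or of a Killing metric, the method cycles on a strongly monotone problem, however small the step.

*Key words.* Continuous methods, changeable metric, Killing tensors, variational inequalities

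## 1. Introduction

Let $H$ be a real Hilbert space, $X$ a real normed space and $K\subseteq X$ a closed convex cone. We write $a\le b$ if $b-a\in K$. Let $U_0\subseteq H$ be closed and convex, and let $g:H\to X$ be Fréchet differentiable and convex with respect to this order. Put
$$U=\{x\in U_0: g(x)\le 0\}.\tag{1}$$
Given $F:U_0\to H$, the problem is to find $x_*\in U$ such that
$$\langle F(x_*),z-x_*\rangle\ge0\quad\text{for all } z\in U.\tag{2}$$
Throughout, $F$ is monotone and Lipschitz on $U_0$, and the Slater condition holds:
$$-g(x_c)\in\operatorname{int}K\quad\text{for some }x_c\in U_0.\tag{3}$$

The solution set $U_*$ is closed and convex, and it is nonempty if $U_0$ is bounded. By Minty's lemma, $x\in U$ is a solution if and only if $\langle F(z),z-x\rangle\ge0$ for all $z\in U$ [12, Ch. III]. The *gap* at $x$ is $\Phi(x)=\sup_{z\in U}\langle F(x),x-z\rangle$. The operator is *cocoercive* if, for some $\beta>0$,
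$$\langle F(x)-F(y),x-y\rangle\ge\beta\|F(x)-F(y)\|^2,\quad x,y\in U_0.\tag{4}$$
Strongly monotone Lipschitz operators are cocoercive.

The theorem of [1] concerns a continuous method for (2) whose metric is the Hessian of a strongly convex function. For steps below a bound involving a Lagrange multiplier, it asserts boundedness of the trajectory, $\liminf\|x'(t)\|=0$, and convergence in finite dimension. It is stated for monotone Lipschitz operators, but estimate (26) of [1] requires (4). Without (4) the assertion is false: for the Euclidean metric, inactive constraints and $F$ the rotation of the plane through a right angle, the trajectories are circles.

We determine how far the hypothesis on the metric can be weakened. Theorem 1 proves convergence on bounded sets for a new family of metrics, with no upper bound on the constant step. Theorem 2 removes the multiplier from the step bound for Hessian metrics and constant steps. Theorem 3 shows that, up to a scalar factor, no other $C^4$ metric is admissible. In finite dimension this gives a necessary and sufficient condition on a $C^4$ metric.

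## 2. Method

Let $\Omega\supseteq U_0$ be open and convex. A *metric* is a continuous map $G:\Omega\to\mathcal L(H)$ whose values are self-adjoint, positive and boundedly invertible. Consider
$$x'+x=P^{G(x)}_{U(x)}\big[x-\gamma(t)G^{-1}(x)f(t)\big],\qquad x(0)=x_0\in U_0,\tag{5}$$
$$U(x)=\{z\in U_0:g(x)+g'(x)(z-x)\le0\},\qquad f(t)=F(x(t))+\varepsilon(t)x(t).$$
Here $P^{G(x)}$ is the projection in the norm $\langle G(x)\cdot,\cdot\rangle^{1/2}$. For $\varepsilon\equiv0$ this is the method of [1]. By convexity $U\subseteq U(x)$. Equation (5) means that $x+x'\in U(x)$ and
$$\langle G(x)x'+\gamma f,\;z-x-x'\rangle\ge0\quad\text{for all }z\in U(x).\tag{6}$$
A *trajectory* is a $C^1$ solution $x:[0,\infty)\to U_0$. As in [1], we do not study existence, and the convergence theorems apply to every trajectory.

A metric is *Hessian* if $G=\psi''$ with $\psi\in C^2(\Omega)$. We call it a *Killing metric* if it is of class $C^2$ and
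$$\langle G(x)(x-y),x-y\rangle=\langle G(y)(x-y),x-y\rangle,\quad x,y\in\Omega.\tag{7}$$
Equivalently, $\langle G(x+sv)v,v\rangle$ does not depend on $s$, that is, $\langle G'(x)[v]v,v\rangle=0$. These are the positive Killing tensors of flat space [11]. Differentiating (7) twice with respect to $y$ shows that $G$ is a polynomial in $x$ of degree at most two. In particular, it is bounded and Lipschitz on bounded sets.

We call $G$ *conformally Hessian* or *conformally Killing* if $G=cG_0$, where $c\in C^1(\Omega)$ is positive and $G_0$ is Hessian or Killing, respectively. The method with metric $G$ and step $\gamma c(x(t))$ coincides with the method with metric $G_0$ and constant step $\gamma$.

**Example.** If the operators $A_j$ are skew-adjoint, then
$$\langle G(x)v,v\rangle=\|v\|^2+\sum_{j=1}^k\langle a_j+A_jx,v\rangle^2$$
defines a Killing metric. Another one, in $\mathbf R^3$, is
$$\langle G(x)v,v\rangle=v_1^2+v_2^2+(v_3+x_1v_2-x_2v_1)^2.$$
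The latter is not conformally Hessian on any open set. Indeed, for a conformally Hessian metric the 1-forms $\theta_u=\langle G(x)u,\cdot\rangle$ satisfy $\theta_u\wedge d\theta_u=0$. Here $\theta_{e_3}=dx_3+x_1dx_2-x_2dx_1$ does not.

For minimization problems, method (5) goes back to [2]. Regularized variable-metric methods with a prediction step were studied in [3] and [4]. For $G=I$, (5) is essentially the safe monotone flow, whose global stability is treated in [5]. For general state-dependent metrics on a fixed subset of $\mathbf R^n$, [6] studies local stability under small-step conditions.

In [7], Hessian metrics are characterized by the requirement that all fields $x\mapsto x-y$ be gradients. That requirement belongs to one way of proving convergence, and the example shows that it is not necessary for convergence. Our Lyapunov function is the linearized gap function of [8]; for gap functions as Lyapunov functions see [9] and [5]. We know of no earlier use of Killing metrics for (2), and of no earlier form of Theorem 3.

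## 3. Convergence of the method

Below, $C$ denotes constants independent of time.

**Lemma 1.** *Every trajectory has the following properties.*

*(a) $g(x(t))\le e^{-t}g(x_0)$, and there is $\kappa\ge0$ such that*
$$\hat x(t)=\frac{x(t)+\kappa e^{-t}x_c}{1+\kappa e^{-t}}\in U.$$
*Consequently, for $p\in U_*$,*
$$\langle F(p),x(t)-p\rangle+\kappa e^{-t}\langle F(p),x_c-p\rangle\ge0.\tag{8}$$

*(b) For $s\ge0$ and $h>0$,*
$$x(s)+\frac{x(s+h)-x(s)}{1-e^{-h}}\in U(x(s)).$$

*(c) If the trajectory is bounded and $\limsup_{t\to\infty}\langle F(x(t)),x(t)-z\rangle\le0$ for every $z\in U$, then its weak cluster points belong to $U_*$.*

**Proof.** Since $x+x'\in U(x)$, we have $(e^tg(x(t)))'\le0$. The cone is closed and convex, so integration gives $g(x(s+h))\le e^{-h}g(x(s))$. By (3), $g(x_0)+\kappa g(x_c)\le0$ for large $\kappa$. Convexity then gives $\hat x(t)\in U$, and (8) is (2) at $z=\hat x(t)$.

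The point $z$ in (b) is the mean of $x(t)+x'(t)$ over $[s,s+h]$ with weight $e^t$. Hence $z\in U_0$. By convexity,
$$g(x(s))+g'(x(s))(z-x(s))\le g(x(s))+\frac{g(x(s+h))-g(x(s))}{1-e^{-h}}\le0.$$

In (c) we have $x-\hat x\to0$, so weak cluster points lie in $U$. Monotonicity gives $\limsup\langle F(z),x(t)-z\rangle\le0$, and Minty's lemma applies. ∎

**Theorem 1.** *Assume that*

*(1) $U_0$ is bounded, $F$ is monotone and Lipschitz on $U_0$, and the Slater condition holds;*

*(2) $G$ is a Killing metric with $G(x)\ge mI$ on $U_0$, where $m>0$;*

*(3) $\gamma(t)\equiv\gamma$ is any positive constant.*

*Then every trajectory satisfies the following.*

*(a) If $F$ is strongly monotone and $\varepsilon\equiv0$, then $\|x(t)-x_*\|+\|x'(t)\|\to0$ exponentially, where $x_*$ is the solution.*

*(b) If $F$ is cocoercive and $\varepsilon\equiv0$, then $\|x'(t)\|\le Ct^{-1/2}$, $\Phi(x(t))\le Ct^{-1/2}$, and all weak cluster points are solutions.*

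*(c) If $\varepsilon(t)=(1+t)^{-a}$ with $0<a<1$, then $x(t)$ converges in norm to the solution of least norm, and $\|x'(t)\|\le C/t$.*

**Proof.** Let $D$ be the diameter of $U_0$, and let $G\le MI$ on $U_0$. Then $\|x'\|\le D$, and $f$ is bounded and Lipschitz. Write $\|v\|_t^2=\langle G(x(t))v,v\rangle$ and
$$w(t)=-\gamma\langle f(t),x'(t)\rangle-\tfrac12\|x'(t)\|_t^2.$$
By (6), $w(t)$ is the maximum of $-\gamma\langle f(t),z-x(t)\rangle-\frac12\|z-x(t)\|_t^2$ over $z\in U(x(t))$.

Fix $s\ge0$ and $0<h\le1$, and put $v=(x(s+h)-x(s))/h$. Unmarked integrals below are over $[s,s+h]$. First we show that
$$\int\|x'(t)\|_t^2\,dt\ge h\|v\|_s^2-Ch^3.\tag{9}$$
Put $b=x'-v$ and $\delta=\int\|b\|\,dt$, so that $\int b\,dt=0$. The point $x(s)+(t-s)v\in U_0$ lies within $\delta$ of $x(t)$. By the Killing property, the length of $v$ at this point is $\|v\|_s$. Thus $\|v\|_t^2\ge\|v\|_s^2-C\delta$. Also
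$$\int\langle G(x(t))v,b\rangle\,dt=\int\langle (G(x(t))-G(x(s)))v,b\rangle\,dt\ge-Ch\delta,$$
and $\int\|b\|_t^2\,dt\ge m\delta^2/h$. The left side of (9) is therefore at least $h\|v\|_s^2-Ch\delta+m\delta^2/h$. Minimizing over $\delta$ proves (9).

Next, use the point from Lemma 1(b) in the maximum defining $w(s)$, and multiply by $1-e^{-h}$:
$$-\gamma h\langle f(s),v\rangle\le\Big(h-\frac{h^2}2\Big)w(s)+\Big(\frac h2+\frac{h^2}4\Big)\|v\|_s^2+Ch^3.$$
Together with (9), this gives
$$\frac2{h^2}\int(w(t)-w(s))\,dt\le-w(s)+\frac12\|v\|_s^2-\frac{2\gamma}{h^2}\int\langle f(t)-f(s),x'(t)\rangle\,dt+Ch.$$
Integrate over $s\in[s_1,s_2]$ and let $h\to0$. The left side tends to $w(s_2)-w(s_1)$, since $w$ is continuous. On the right, dominated convergence applies, since $f$ is Lipschitz and hence differentiable almost everywhere. We obtain
$$w'\le-n-\gamma\langle f',x'\rangle,\qquad n=w-\tfrac12\|x'\|_t^2=-\langle G(x)x'+\gamma f,x'\rangle.$$
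This inequality and those derived from it are understood in integrated form.

Taking $z=\hat x(t)$ in (6) gives $n\ge-C_1e^{-t}$. Put $N=n+C_1e^{-t}$ and $V=w+C_1e^{-t}$. Then
$$N\ge0,\qquad V=N+\tfrac12\|x'\|_t^2,\qquad V'\le-N-\gamma\langle f',x'\rangle.\tag{10}$$
By (6), $\gamma\langle f,x-z\rangle\le n+\langle G(x)x',z-x\rangle$ for $z\in U$. Since $V$ is bounded, it follows that
$$\|x'\|\le C\sqrt V,\qquad\langle f,x-z\rangle\le C\sqrt V\quad\text{for all } z\in U.\tag{11}$$

(a) If $\mu$ is the modulus of strong monotonicity, then $\langle f',x'\rangle\ge\mu\|x'\|^2$. By (10), $V'\le-\min\{1,2\gamma\mu/M\}V$. By (8) and (11), $\mu\|x-x_*\|^2\le C\sqrt V+Ce^{-t}$.

(b) Now $\langle f',x'\rangle\ge\beta\|f'\|^2$ and $V\le-\gamma\langle f,x'\rangle+C_1e^{-t}$. With $u=x-x_0$,
$$\begin{aligned}(t^2V)'&\le-2\gamma t\langle f,x'\rangle+2C_1te^{-t}-\gamma\beta t^2\|f'\|^2\\&=-\gamma\,(2t\langle f,u\rangle)'+2\gamma\langle f,u\rangle+2C_1te^{-t}+\gamma\big(2t\langle f',u\rangle-\beta t^2\|f'\|^2\big).\end{aligned}$$
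The last bracket is at most $D^2/\beta$. Integration gives $t^2V(t)\le Ct$. Now apply (11) and Lemma 1(c).

(c) Monotonicity gives
$$\langle f',x'\rangle\ge\varepsilon\|x'\|^2+\varepsilon'\langle x,x'\rangle\ge\tfrac12\varepsilon\|x'\|^2-C(\varepsilon')^2/\varepsilon.$$
Thus $V'\le-\min\{1,\gamma/M\}\,\varepsilon V+C(1+t)^{-a-2}$. Since $a<1$, a large multiple of $(1+t)^{-2}$ is a supersolution for large $t$. Hence $V\le C(1+t)^{-2}$. By (11), $\|x'\|\le C/t$ and
$$\langle F(x)+\varepsilon x,x-z\rangle\le C/t\quad\text{for all }z\in U.$$
By Lemma 1(c), all weak cluster points are solutions.

Take for $z$ the least-norm solution $x_*$. Monotonicity and (8) give $\limsup\langle x,x-x_*\rangle\le0$. Hence $\limsup\|x\|\le\|x_*\|$, so $x_*$ is the only weak cluster point. Finally,
$$\|x-x_*\|^2=\langle x,x-x_*\rangle-\langle x_*,x-x_*\rangle\to0.\qquad∎$$

Part (b) does not assert convergence to a single point when there are several solutions. Part (c) gives, for the regularized method in any Hilbert space, the conclusion that [1] states in finite dimension.

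The next theorem refines the argument of [1]. For $G=I$ without functional constraints, the bound $4\beta$ is known [10].

**Theorem 2.** *Assume that $F$ satisfies (4), the Slater condition holds, $U_*\ne\emptyset$, and $G=\psi''\ge mI$ on $U_0$. Let $\varepsilon\equiv0$, and let $\gamma\in(0,4m\beta)$ be constant. Then every trajectory is bounded, $\int_0^\infty\|x'\|^2dt<\infty$, and all weak cluster points are solutions. If $\dim H<\infty$, the trajectory converges to a solution.*

**Proof.** Fix $p\in U_*$. Let $\varphi\ge0$ be the left side of (8), and put $\Delta=F(x)-F(p)$. Then $\varphi'+\varphi=\langle F(p),x+x'-p\rangle$. The function
$$E=\psi(p)-\psi(x)-\langle\psi'(x),p-x\rangle+\gamma\varphi$$
satisfies $E\ge\frac m2\|x-p\|^2$ and $E'=\langle G(x)x',x-p\rangle+\gamma\varphi'$. By (6) with $z=p$ and by (4),
$$E'\le-m\|x'\|^2+\gamma\|\Delta\|\,\|x'\|-\gamma\beta\|\Delta\|^2-\gamma\varphi.$$
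The quadratic form on the right is negative definite, because $\gamma<4m\beta$. So $x$ is bounded, and $\|x'\|^2$, $\|\Delta\|^2$ and $\varphi$ are integrable.

It follows that $x$ is uniformly continuous, and hence $\Delta\to0$ and $\varphi\to0$. For $z\in U$ we have $\langle F(x),x-z\rangle\le\|\Delta\|\|x-z\|+\varphi$, so Lemma 1(c) applies. In finite dimension, choose a cluster point as $p$. Then the nonincreasing function $E$ tends to zero. ∎

## 4. Necessity of the conditions on the metric

**Theorem 3.** *Let $H$ have any dimension, and let $G\in C^4(\Omega)$ be a metric that is neither conformally Hessian nor conformally Killing. Then there is $\bar x\in\Omega$ with the following property.*

*Let $U_0\subset\Omega$ be a closed ball of positive radius centred at $\bar x$, let $g\equiv-1$ with $K=[0,\infty)$, and let $\gamma_1>0$. There exist a strongly monotone Lipschitz operator $F$ with $F(\bar x)=0$ and a closed curve in $U_0\setminus\{\bar x\}$ such that, for every continuous step $0<\gamma(t)\le\gamma_1$, method (5) with $\varepsilon\equiv0$ has a trajectory lying on this curve. The same holds for continuous feedback steps $\gamma(t)=\hat\gamma(x(t))\in(0,\gamma_1]$.*

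**Proof.** In dimension one every metric is Hessian, so let $\dim H\ge2$.

*Step 1. Construction of a cycle.* We use a Poincaré–Lindstedt expansion, as in the theory of the Hopf bifurcation.

Fix a point of $\Omega$ and move it to the origin. Take $\langle G(0)\cdot,\cdot\rangle$ as the inner product, replacing $G$ and $F$ by $G(0)^{-1}G$ and $G(0)^{-1}F$. This changes neither the method nor the classes of operators and metrics. Thus $G(0)=I$. We write $G'$ and $G''$ for the derivatives at $0$.

Let $u_1,u_2$ be orthonormal, let $\Pi$ be their span, and let $P$ be the orthogonal projection onto $\Pi$. Define $Ju_1=u_2$, $Ju_2=-u_1$ and $J=0$ on $\Pi^\perp$. Let $B$ be self-adjoint, zero on $\Pi$ and uniformly positive on $\Pi^\perp$. Put
$$A=B-J,\qquad\xi(t)=u_1\cos t+u_2\sin t.$$
Then $\xi'=J\xi=-A\xi$. A bar will denote the mean over a period.

For a trigonometric polynomial $\phi$, the equation $y'+Ay=\phi$ has a trigonometric polynomial solution whenever $\overline{\langle\phi,\xi\rangle}=\overline{\langle\phi,\xi'\rangle}=0$. This is checked one harmonic at a time. Let $\eta$ be the unique solution of
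$$\eta'+A\eta=-G'[\xi]\xi'\tag{12}$$
that contains only the harmonics of orders 0 and 2. Put
$$\phi=G'[\eta]\xi'+G'[\xi]\eta'+\tfrac12G''[\xi,\xi]\xi',\qquad\lambda=-\overline{\langle\phi,\xi\rangle},\qquad\omega=-\overline{\langle\phi,\xi'\rangle}.$$
There is then a trigonometric polynomial $\zeta$ with $\zeta'+A\zeta=-\phi-\lambda\xi-\omega\xi'$. Define
$$x_r=r\xi+r^2\eta+r^3\zeta,\qquad A_r=A+r^2(\lambda P+\omega J).$$
Taylor's formula gives, as $r\to0$,
$$\rho_r:=G(x_r)x_r'+A_rx_r=O(r^4),\qquad\rho_r'=O(r^4).\tag{13}$$

For small $r$ we have $\|x_r\|\ge r/2$, and $\|x_r(t)-x_r(s)\|\ge r|t-s|/2$ whenever $|t-s|\le\pi$. So the map $x_r(t)\mapsto\rho_r(t)$, $0\mapsto0$ has Lipschitz constant $O(r^3)$. By the Kirszbraun–Valentine theorem [13], it extends to a map $R_r:H\to H$ with the same constant.

Suppose that $\lambda>0$. Then $F=A_r-R_r$ is Lipschitz and, for small $r$, strongly monotone with modulus at least $\lambda r^2/2$. Moreover, $F(0)=0$ and $G(x_r)x_r'=-F(x_r)$.

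Put $x(t)=x_r(\tau(t))$, where $\tau'=\gamma(t)$, or $\tau'=\hat\gamma(x_r(\tau))$ for a feedback step. The point $x-\gamma G^{-1}(x)F(x)=x+x'$ is $O(r)$, so it lies in $U_0$ for small $r$. Hence $x$ is a trajectory, and the assertion holds at the chosen point.

From now on assume that $\lambda\le0$ for every choice of the point, of $u_1,u_2$ and of $B$. We must show that $G$ belongs to one of the two families.

*Step 2. Two identities.* Put $\Gamma(u,v;w)=\langle G'[w]u,v\rangle$ and $\eta_\perp=(I-P)\eta$. Then
$$\lambda=\lambda_\Pi-\overline{\Gamma(\xi',\xi;\eta_\perp)+\Gamma(\eta_\perp',\xi;\xi)},$$
where $\lambda_\Pi$ is the number that Step 1 produces for the restriction of the metric to $\Pi$. It does not depend on $B$. Replacing $u_2$ by $-u_2$ reverses time in $\xi$ and in $P\eta$, and so changes the sign of $\lambda_\Pi$. If $\dim H=2$, we conclude that $\lambda_\Pi=0$.

Otherwise take a unit vector $e\perp\Pi$. Let $B$ be multiplication by $k$ on $\mathbf Re$ and by $k_1$ on $(\Pi+\mathbf Re)^\perp$. The component of $\eta$ in the latter space contributes $O(1/k_1)$ to $\lambda$. Put
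$$p=\tfrac12\Gamma(e,\xi;\xi),\qquad q=\tfrac12\Gamma(\xi,\xi;e),\qquad\sigma=\langle\eta,e\rangle.$$
The difference $\Gamma(e,\xi';\xi)-\Gamma(e,\xi;\xi')$ is constant, so (12) gives $\sigma'+k\sigma=-p'+\mathrm{const}$. The contribution of $\sigma$ to $\lambda$ is
$$-\overline{\sigma q'+2p\sigma'}=\overline{\sigma(2p-q)'}.$$
The function $\sigma-\bar\sigma$ tends to $0$ as $k\to\infty$, and to $\bar p-p$ as $k\to0$. Thus $\lambda_\Pi$ and $\lambda_\Pi+\overline{pq'}$ are limits of values of $\lambda$, and both are nonpositive. Both change sign when $u_2$ does. Therefore
$$\lambda_\Pi=0,\qquad\overline{pq'}=0.\tag{14}$$

*Step 3. An alternative at each point.* Let $\dim H\ge3$. Let $S$ be the full symmetrization of $\Gamma$, and put
$$T(u;v,w)=\Gamma(u,v;w)-\Gamma(u,w;v).$$
On an oriented three-dimensional subspace $Y$ we can write $T(u;v,w)=Q(u,v\times w)$, with $Q$ bilinear. The cyclic sum of $T$ vanishes, so $\operatorname{tr}Q=0$.

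For a positively oriented orthonormal basis $u_1,u_2,e$ of $Y$ we have $\xi'=e\times\xi$. Hence
$$2p+q=\tfrac32S(e,\xi,\xi),\qquad q-p=-\tfrac12Q(\xi,\xi'),\qquad(q-p)'=Q(\xi,\xi)-\tfrac12\operatorname{tr}_\Pi Q.$$
By (14), $\overline{(2p+q)(q-p)'}=3\,\overline{pq'}=0$.

Let $a$ and $b$ be the symmetric operators on $Y$ representing $S(e,\cdot,\cdot)$ and the symmetric part of $Q$. The last identity says that $\operatorname{tr}(PaPb)=\frac12\operatorname{tr}(Pa)\operatorname{tr}(Pb)$. Explicitly,
$$\operatorname{tr}(ab)-2\langle ae,be\rangle+\langle ae,e\rangle\langle be,e\rangle=\tfrac12\big(\operatorname{tr}a-\langle ae,e\rangle\big)\big(\operatorname{tr}b-\langle be,e\rangle\big).$$
This holds for every unit $e\in Y$, and $a$ is linear in $e$. Make the identity homogeneous of degree five by inserting powers of $\|e\|^2$. The only term without such a factor is $\frac12S(e,e,e)Q(e,e)$.

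The polynomial $\|e\|^2$ is irreducible, so it divides $S(e,e,e)$ or $Q(e,e)$. In the second case $Q(e,e)\equiv0$, because $\operatorname{tr}Q=0$. Thus on each $Y$, either $T$ vanishes on all orthonormal triples, or $S(v,v,v)/\|v\|^2$ is linear.

Suppose that $T$ vanishes on all orthonormal triples in $H$. Then $Q$ is skew on every $Y$, and there
$$T(u;v,w)=\alpha(w)\langle u,v\rangle-\alpha(v)\langle u,w\rangle$$
with $\alpha$ linear. Here $\alpha(w)=T(u;u,w)$ for any unit $u\perp w$. Any two such vectors $u$ lie with $w$ in one $Y$, so $\alpha$ is a single linear form on $H$.

Suppose instead that $T\neq0$ on some orthonormal triple. Its span can be carried to any given $Y$ by a one-parameter group of rotations of a finite-dimensional subspace. The value of $T$ on the rotating triple is analytic in the parameter, so its zeros are isolated. By continuity, $S(v,v,v)/\|v\|^2$ is linear on $Y$. As $Y$ is arbitrary, it is linear on $H$.

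Recall that $\theta_u=\langle G(x)u,\cdot\rangle$. We have proved that at each $x\in\Omega$ there is a linear form $\alpha$ for which one of the following holds:
$$d\theta_u=\alpha\wedge\theta_u\quad\text{for all }u,\tag{H}$$
$$\langle G'(x)[v]v,v\rangle=\alpha(v)\langle G(x)v,v\rangle\quad\text{for all }v.\tag{K}$$
Moreover, (H) holds at $x$ exactly when $\theta_u\wedge d\theta_u=0$ at $x$ for all $u$. If $\dim H=2$, then (H) always holds, since it amounts to two independent linear equations for $\alpha$.

*Step 4. The form $\alpha$ is closed.* Suppose that (H) holds throughout an open convex set, or that (K) does. The form $\alpha$ is unique, and solving the identity for it shows that $\alpha\in C^3$.

Fix a point of this set and a plane $\Pi$, normalize as in Step 1, and put $\nu=d\alpha(u_1,u_2)$ at that point. Apply the construction of Step 1 to the restricted metric on $\Pi$. Since $\lambda_\Pi=0$, the operator $A_r$ is skew. Then (13) gives, for $x=x_r$,
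$$\langle (G(x)x')',x'\rangle=O(r^5),\qquad\langle G(x)x',x\rangle=O(r^5).\tag{15}$$

In case (K),
$$\langle G(x)x',x'\rangle'=2\langle (G(x)x')',x'\rangle-\alpha(x')\langle G(x)x',x'\rangle.$$
Divide by $\langle G(x)x',x'\rangle=r^2+O(r^3)$ and integrate over a period. By (15), $\oint\alpha=O(r^3)$. Stokes' formula gives $\oint\alpha=\pi r^2\nu+O(r^3)$, so $\nu=0$.

In case (H), let $y_1,y_2$ be the coordinates in $\Pi$, and put $\vartheta=y_1\theta_{u_1}+y_2\theta_{u_2}$. The symmetry of $G$ and (H) give $d\vartheta=\alpha\wedge\vartheta$. Choose a quadratic polynomial $\chi$ with $\chi(0)=0$ such that
$$\alpha-d\chi=\tfrac\nu2(y_1dy_2-y_2dy_1)+O(\|y\|^2).$$
Then
$$d(e^{-\chi}\vartheta)=\big(-\tfrac\nu2\|y\|^2+O(\|y\|^3)\big)\,dy_1\wedge dy_2.$$
By Stokes' formula, $\oint e^{-\chi}\vartheta=-\pi\nu r^4/4+O(r^5)$. By (15), this integral is $O(r^5)$. Again $\nu=0$.

So $\alpha=d\ln c$ for a positive $C^4$ function $c$, and $G/c$ satisfies the same identity with $\alpha=0$. In case (K), $G/c$ is a Killing metric. In case (H), two applications of the Poincaré lemma show that $G/c$ is a Hessian.

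*Step 5. The two cases cannot be mixed.* If (H) holds everywhere, the proof is finished. Otherwise there are a point $x_1$ and vectors $u,v_1,v_2,v_3$ such that the $C^3$ function
$$\Psi_G(x)=(\theta_u\wedge d\theta_u)_x(v_1,v_2,v_3)$$
is nonzero at $x_1$. Note that $\Psi_{cG}=c^2\Psi_G$, and that (K) holds wherever $\Psi_G\ne0$.

By Step 4, $G$ is near $x_1$ a positive multiple of a Killing metric $G_0$. As a polynomial, $G_0$ extends to $H$ and satisfies (7) there. The function $\Psi_{G_0}$ is a nonzero polynomial of degree at most three.

Let $\mathcal O$ be the set of points of $\Omega$ near which $G_0$ is a positive multiple of $G$. It is open and contains $x_1$. We show that it is closed in $\Omega$.

Let $x_2\in\Omega$ be a limit of points of $\mathcal O$, with $x_2\neq x_1$. Then $G_0(x_2)$ is a nonnegative multiple of $G(x_2)$. It is nonzero, by (7) applied to $x_1$ and $x_2$. Hence, for a fixed $v\ne0$, the function $c=\langle Gv,v\rangle/\langle G_0v,v\rangle$ is positive and of class $C^4$ near $x_2$.

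On $\mathcal O$ near $x_2$ we have $\Psi_G=c^2\Psi_{G_0}$. By continuity, the two sides have the same derivatives at $x_2$ up to order three. Since $\Psi_{G_0}$ is a nonzero polynomial of degree at most three, these derivatives are not all zero. Consequently $\Psi_G\ne0$ on a dense subset of a ball about $x_2$.

Condition (K) passes to limits, so it holds on the whole ball. By Step 4, $G$ is there a positive multiple of a Killing metric $G_1$. On a smaller ball contained in $\mathcal O$ we have $G_1=c_1G_0$. The Killing equation gives $dc_1(v)\langle G_0v,v\rangle=0$ for all $v$, so $c_1$ is constant. The polynomials $G_1$ and $c_1G_0$ therefore coincide, and $x_2\in\mathcal O$.

Since $\Omega$ is connected, $\mathcal O=\Omega$. Thus $G$ is conformally Killing. ∎

**Corollary.** *Let $G$ be a $C^4$ metric on an open convex set $\Omega\subseteq\mathbf R^n$. Consider problems (1)–(3) with compact $U_0\subset\Omega$, and method (5) with $\varepsilon\equiv0$. The following are equivalent.*

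*(i) $G$ is conformally Hessian or conformally Killing.*

*(ii) For every such problem with a cocoercive operator, there is a continuous $\hat\gamma:U_0\to(0,1]$ such that every trajectory with step $\gamma(t)=\hat\gamma(x(t))$ satisfies $\operatorname{dist}(x(t),U_*)\to0$.*

*(iii) The same holds for every such problem with a strongly monotone Lipschitz operator.*

**Proof.** If $G=cG_0$, take $\hat\gamma=\gamma c$ with a small constant $\gamma>0$. Theorem 1(b) or Theorem 2, applied to $G_0$, together with compactness, gives (ii). Statement (iii) is a special case of (ii). Finally, (iii) implies (i) by Theorem 3 with $\gamma_1=1$. ∎
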